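\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{ozn}{Definition}
\newtheorem{thm}[ozn]{Theorem}
\newtheorem{lem}[ozn]{Lemma}
\newtheorem{cor}[ozn]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[ozn]{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\hE}{\hat{\mathsf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon_n}

\begin{document}

\title{Root-$n$ estimation in Cox proportional hazards model\\ with a mixture of Berkson and classical measurement errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Cox model in which the covariate carries both a classical error and a normal Berkson error. For a purely classical error with known distribution, Kukush and Chernova (2017) estimated the baseline hazard and the regression parameter jointly by corrected likelihood. With a Berkson component, a corrected likelihood need not exist. We replace it by an exact identity that links the subjects failing at time $t$ to the subjects at risk at a later, unknown time. This leads to a two-stage estimator that is $\sqrt n$-consistent and asymptotically normal for the regression parameter, the Berkson variance of the linear predictor, and integral functionals of the baseline hazard. The law of the latent variable is unspecified, and no parameter set is bounded. If the classical error is normal, its variance may be unknown too, under a non-normality condition on the latent variable. Both error variances of a scalar covariate are then estimated at the parametric rate from one measurement per subject.
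\end{abstract}

\section{Introduction}

Let a lifetime $T$ obey the proportional hazards model of Cox (1972): given a covariate $X\in\R^m$, its hazard equals
\begin{equation}\label{cox}
\lambda_0(t)\exp(\beta_0^TX),\quad t\ge0 .
\end{equation}
Put $\Lambda_0(t)=\int_0^t\lambda_0(s)\,ds$. The lifetime is censored by a variable $C$ with unknown distribution on $[0,\tau]$, so that we see $Y=\min\{T,C\}$ and $\Delta=I\{T\le C\}$.

The covariate is not seen either. We observe a surrogate $W$ from the mixed error model
\begin{equation}\label{mix}
X=\xi+V,\qquad W=\xi+U .
\end{equation}
Here $\xi$ is a latent vector with unknown law $F$, the \emph{Berkson error} $V$ is $N_m(0,\Sigma_V)$ with unknown $\Sigma_V$, and the \emph{classical error} $U$ has moment generating function $M_U$. Either error may be degenerate, which allows for exactly measured covariates. The variables $\xi,V,U,C$ are independent, and \eqref{cox} is the hazard given all four of them. The data are $n$ independent copies $(Y_i,\Delta_i,W_i)$ of $(Y,\Delta,W)$. We estimate $\beta_0$, $\lambda_0$ and
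$$v_0:=\beta_0^T\Sigma_V\beta_0 .$$
The factor $\exp(\beta_0^TV)$ can also be read as a lognormal frailty, or as the effect of an omitted normal covariate.

The case $V=0$ is well understood. The corrected score of Nakamura (1992) was justified by Kong and Gu (1999), and Augustin (2004) found an exact corrected log-likelihood. Its joint maximizer in $(\lambda,\beta)$ was studied by Kukush et al.\ (2011) and Chimisov and Kukush (2014). Kukush and Chernova \cite{KC} allowed an unbounded set of Lipschitz hazards, and confidence regions followed in \cite{CK}. Martin-Magniette and Taupin (2006) treated other relative risks with a parametric baseline. All these methods need the hazard given $\xi$ to be a function of $t$ times a function of $\xi$. A Berkson error destroys this product form and biases the Cox fit (K\"uchenhoff et al., 2007). In the other pure case, $U=0$, one has a frailty model with an observed covariate, for which Kosorok et al.\ (2004) developed likelihood inference.

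In radiation and environmental epidemiology the two errors occur together; see Reeves et al.\ (1998), Mallick et al.\ (2002) and Masiuk et al.\ (2016). Carroll et al.\ (2007) studied nonparametric regression under \eqref{mix} by deconvolution. For lifetimes, the existing methods specify the distribution of the latent covariate (Li and Lin, 2000; Hoffmann et al., 2017) or use SIMEX, which is only approximate unless the extrapolant is known (Li and Lin, 2003). The projection method of Tsiatis and Ma (2004) concerns parametric regression, and it does not by itself show that the projected score is nonzero. We know of no $\sqrt n$-consistent estimator in the model \eqref{cox}--\eqref{mix} with unspecified $F$ and $\lambda_0$, even when both error laws are known.

We construct such an estimator, and it needs neither $\Sigma_V$ nor a compact parameter set. The key fact is the following. The law of $\xi$ among subjects who fail at time $t$ is the $e^{\beta_0^T\xi}$-tilt of its law among subjects at risk at the later time $\theta(t)$, where
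$$\Lambda_0(\theta(t))=e^{v_0}\Lambda_0(t).$$
An exponential tilt can be corrected for a classical error exactly. Thus the Berkson error only shifts the risk set in time. The fact rests on the classical functional differential equation for the transform of the lognormal law (Leipnik, 1991); we have not seen that equation used for estimation in hazard models. The shift depends on the unknown $\Lambda_0$, so, as in \cite{KC}, the baseline is estimated together with $\beta_0$.

For normal $U$ the method also works when the covariance of $U$ is unknown. Identification without side information goes back to Reiers{\o}l (1950) for linear regression and to Schennach and Hu (2013) for nonlinear regression, in both cases with a classical error only. Here we obtain the parametric rate with both kinds of error present.

Section 2 derives the identity and a consistent preliminary estimator. Section 3 improves this estimator by one linear least squares step and proves the main result, Theorem \ref{main}. Section 4 summarizes and lists what remains open.

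\section{Shifted risk sets and a consistent first-stage estimator}

Let $\Gamma(z)=\log\E e^{z^T\xi}$. The following conditions are in force throughout.
\begin{enumerate}
\item[(i)] $\lambda_0$ is positive and Lipschitz on $[0,\tau]$. No bounds need to be known.
\item[(ii)] $\E e^{c\|\xi\|}<\infty$ and $\E e^{c\|U\|}<\infty$ for all $c>0$.
\item[(iii)] $\mathsf P(C=\tau)>0$.
\item[(iv)] $\mathsf{Cov}(\xi)$ is positive definite, and $\beta_0^T\xi$ is not concentrated on two points.
\item[(v)] One of the following holds.
\begin{enumerate}
\item[(A)] $M_U$ is known.
\item[(B)] $U\sim N_m(0,\Sigma_U)$ with unknown $\Sigma_U$, and for each $d\neq0$ the function $u\mapsto d^T\nabla^2\Gamma(ud)\,d$, $u\in\R$, is neither constant nor periodic.
\end{enumerate}
\item[(vi)] If $v_0=0$, then $1$, $e^{\beta_0^T\xi}$ and the coordinates of $\xi$ are linearly independent, and in case (B) the vector $\xi$ is bounded.
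\end{enumerate}

Condition (iii) can always be met by censoring the data at a point before the end of follow-up. Condition (iv) implies $\beta_0\ne0$. The restriction on $\xi$ in (B) fails only if an exponential tilt of the law of some $d^T\xi$ is a translate of that law, that is, if the law is a normal density times a periodic measure. In particular, it holds for bounded $\xi$. Condition (vi) is void when a Berkson error is present.

Set $\lambda_0(t)=\lambda_0(\tau)$ for $t>\tau$, which does not affect the data. Define
$$q=e^{v_0},\qquad \ell(t)=e^{v_0/2}\lambda_0(t),\qquad \theta(t)=\Lambda_0^{-1}(q\Lambda_0(t)),\qquad \tau_1=\theta^{-1}(\tau).$$
Then $0<\tau_1\le\tau$, and $\theta'=q\lambda_0/(\lambda_0\circ\theta)$ is positive and Lipschitz.

The two cases of (v) are handled together through a parameter $\alpha\in\R^p$ and a known function $\rho_\alpha$:
\begin{align*}
\text{(A)}\quad&\alpha=\beta, && \rho_\alpha(z)=M_U(z)/M_U(z+\beta), && \alpha_0=\beta_0;\\
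\text{(B)}\quad&\alpha=(\beta,\gamma), && \rho_\alpha(z)=\exp(-z^T\gamma-\beta^T\gamma/2), && \alpha_0=(\beta_0,\Sigma_U\beta_0).
\end{align*}
In both cases $\rho_{\alpha_0}(z)=M_U(z)/M_U(z+\beta_0)$. Put
$$M(z,s)=\E\big[e^{z^TW}I\{T\ge s\}\big],\qquad \Psi(\alpha,s)(z)=\rho_\alpha(z)M(z+\beta,s).$$
Functions of $z$ are regarded as elements of $\mathcal H=L_2(B)$, where $B$ is the unit ball of $\R^m$.

\begin{lem}\label{ident}
For all $t\ge0$,
\begin{equation}\label{key}
-\partial_tM(\cdot,t)=\ell(t)\,\Psi(\alpha_0,\theta(t)).
\end{equation}
\end{lem}
\begin{proof}
Let $\phi(x)=\E\exp(-xe^{\beta_0^TV})$, so that
$$S(t|\xi):=\mathsf P(T\ge t\,|\,\xi)=\phi\big(\Lambda_0(t)e^{\beta_0^T\xi}\big).$$
Multiplying the law $N(0,v_0)$ by $e^y$ gives $e^{v_0/2}$ times the law $N(v_0,v_0)$. Hence $-\phi'(x)=e^{v_0/2}\phi(qx)$, and the conditional density of $T$ is
\begin{equation}\label{dens}
f_T(t|\xi)=\ell(t)\,e^{\beta_0^T\xi}\,S(\theta(t)|\xi).
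\end{equation}
Since $U$ is independent of $(\xi,T)$, we have $M(z,t)=M_U(z)\E[e^{z^T\xi}S(t|\xi)]$. Differentiate in $t$ and substitute \eqref{dens}.
\end{proof}

By (ii), $M$ is analytic in $z$. Identity \eqref{key} shows that $M$ is Lipschitz in time, and then that $\partial_tM$ is Lipschitz too. The same holds for all $z$-derivatives, uniformly on bounded sets. So $\Psi$ has locally Lipschitz first derivatives in $(\alpha,s)$.

\begin{rem}
The corrected log-likelihood used in \cite{KC} has no analogue here. Let $m=1$, $v_0>0$, and let $U$ be nondegenerate normal. For a subject censored at $t>0$ one would need a function $g$ with
$$\E g(x+U)=\log\phi(\Lambda_0(t)e^{\beta_0x}),\quad x\in\R .$$
As observed by Stefanski (1989), the left side extends to an entire function. The function $u\mapsto\phi(e^u)$ is the convolution of a bounded function with a normal density, so it is entire of order at most $2$. It would have no zeros, and by Hadamard's theorem it would be the exponential of a polynomial. This contradicts its limits $1$ at $-\infty$ and $0$ at $+\infty$.
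\end{rem}

For a smooth function $f$ of $z$ with $f(0)>0$, write
$$f^\circ=f/f(0),\qquad \mu_\beta(f)=\beta^T\nabla f(0)/f(0).$$
Define a linear map $\nu$ by $\nu(\alpha)=0$ in case (A) and $\nu(\alpha)=\Sigma_U\beta-\gamma$ in case (B). Then $\nu(\alpha_0)=0$ and
\begin{equation}\label{psi}
\Psi(\alpha,s)(z)=M_U(z)\,e^{(z+\beta/2)^T\nu(\alpha)}\,\E\big[e^{(z+\beta)^T\xi}S(s|\xi)\big].
\end{equation}
For $\dot\alpha\in\R^p$ with $\beta$-component $\dot\beta$ we shall twice use the implication
\begin{equation}\label{impl}
\nabla^2\Gamma(z)\dot\beta=-\nu(\dot\alpha)\ \text{ for all } z\in\R^m\quad\Longrightarrow\quad\dot\alpha=0 .
\end{equation}
In case (A) it holds because $\nabla^2\Gamma$ is positive definite. In case (B) the premise makes $\dot\beta^T\nabla^2\Gamma(u\dot\beta)\dot\beta$ constant in $u$. Thus $\dot\beta=0$, then $\nu(\dot\alpha)=0$, and so $\dot\alpha=0$.

\begin{lem}\label{mono}
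(a) The function $r(s)=\mu_{\beta_0}(\Psi(\alpha_0,s))$ has a continuous, strictly negative derivative on $[0,\infty)$.

(b) Let $Q(\alpha)=\|\Psi(\alpha,0)^\circ-\Psi(\alpha_0,0)^\circ\|$. On each bounded subset of $\R^p$ we have $Q(\alpha)\ge c\|\alpha-\alpha_0\|$ for some $c>0$.
\end{lem}
\begin{proof}
(a) Put
$$\kappa(u)=-\frac{d}{du}\log\phi(e^u).$$
Since $-\phi'(x)=e^{v_0/2}\phi(qx)$, we have $0<\kappa(u)\le e^{u+v_0/2}$. The function $\phi(e^u)$ is the convolution of the log-concave function $\exp(-e^u)$ with a normal law, so it is log-concave. Hence $\kappa$ is nondecreasing. Being analytic and nonconstant, it is strictly increasing.

The hazard of $T$ given $\xi$ equals $\lambda_0(s)\Lambda_0(s)^{-1}\kappa(\log\Lambda_0(s)+\beta_0^T\xi)$ for $s>0$, and $\ell(0)e^{\beta_0^T\xi}$ for $s=0$. In either case it is strictly increasing in $\beta_0^T\xi$. By \eqref{psi}, $-r'(s)$ is the covariance of this hazard and $\beta_0^T\xi$ under the law proportional to $e^{\beta_0^Tx}S(s|x)F(dx)$. It is positive by (iv).

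(b) By \eqref{psi},
$$\log\Psi(\alpha,0)^\circ(z)=\log M_U(z)+z^T\nu(\alpha)+\Gamma(z+\beta)-\Gamma(\beta).$$
If $Q(\alpha)=0$, analyticity gives $\nabla\Gamma(z+\beta)+\nu(\alpha)=\nabla\Gamma(z+\beta_0)$ on $\R^m$. In case (A), strict convexity of $\Gamma$ yields $\beta=\beta_0$. In case (B), $\nabla^2\Gamma$ is invariant under the shift by $\beta-\beta_0$, so again $\beta=\beta_0$, and then $\nu(\alpha)=0$. Thus $\alpha=\alpha_0$.

If the derivative of $\Psi(\alpha,0)^\circ$ at $\alpha_0$ vanishes in a direction $\dot\alpha$, then
$$z^T\nu(\dot\alpha)+\dot\beta^T\{\nabla\Gamma(z+\beta_0)-\nabla\Gamma(\beta_0)\}\equiv0,$$
and $\dot\alpha=0$ by \eqref{impl}. This gives the bound near $\alpha_0$. Away from $\alpha_0$ it follows by continuity and compactness.
\end{proof}

We turn to the empirical version of $M$. Let $T^\tau=\min\{T,\tau\}$ and $R=I\{C\ge T^\tau\}$. We have $R=1$ exactly when $\Delta=1$ or $Y=\tau$, and then $T^\tau=Y$. Let $\hat G$ be the left-continuous Kaplan--Meier estimator of $G(t)=\mathsf P(C\ge t)$. For a function $g(w,t)$ write
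$$\E g=\E g(W,T^\tau),\qquad \hE g=\frac1n\sum_{i:\,R_i=1}\frac{g(W_i,Y_i)}{\hat G(Y_i)} .$$
Put
$$K=\lceil n^{1/3}\rceil,\qquad\delta=\tau/K,\qquad t_k=k\delta,\qquad I_k=[t_{k-1},t_k),\qquad \eps=n^{-3/10}.$$
Note that $\delta=o(\eps)$ and $\eps^2=o(n^{-1/2})$. Define
$$\hat M(z,t_j)=\hE\big[e^{z^TW}I\{T^\tau\ge t_j\}\big],\quad j=0,\dots,K,$$
and interpolate linearly in time. Time derivatives of $\hat M$ are taken from the right. Finally, let
$$\hat\Psi(\alpha,s)(z)=\rho_\alpha(z)\hat M(z+\beta,s),\qquad \hat a_k(z)=\frac{\hat M(z,t_{k-1})-\hat M(z,t_k)}{\delta}.$$

A sequence of random vectors is called \emph{asymptotically linear} if it equals $n^{-1}\sum_i\zeta(Y_i,\Delta_i,W_i)+o_P(n^{-1/2})$, where the \emph{influence function} $\zeta$ is centered and square integrable. All $O$ and $O_P$ bounds involving a cell index are uniform in that index.

\begin{lem}\label{emp}
(a) If $\E g^2<\infty$, then $\hE g-\E g$ is asymptotically linear. If $g_n$ are nonrandom and $\E(g_n-g)^2\to0$, then $(\hE-\E)(g_n-g)=o_P(n^{-1/2})$.

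(b) The functions $\hat M-M$ and $\partial_s(\hat M-M)$, and each of their $z$-derivatives, are $O_P(\eps)$ uniformly in $s\in[0,\tau)$ and in $z$ from a bounded set.
\end{lem}
\begin{proof}
(a) The first claim is the standard linearization of a Kaplan--Meier integral; compare Stute (1996). Since $\mathsf P(Y\ge\tau)>0$, the difference $\hat G-G$ is asymptotically linear and of order $O_P(n^{-1/2})$ uniformly on $[0,\tau]$. Further, $\hE g=\int_{[0,\tau]}\hat G^{-1}d\hat H$, where $\hat H(t)$ is the sample mean of $Rg(W,Y)I\{Y\le t\}$. These functions form a Donsker class. The integral is Hadamard differentiable on pairs of functions with uniformly bounded variation, so the delta method applies (van der Vaart and Wellner, 1996, Section 3.9).

Let $\E_n$ be defined as $\hE$, but with the true $G$. It is an unbiased sample mean. The variance of $\E_n(g_n-g)$ is $o(1/n)$, and
$$|(\hE-\E_n)(g_n-g)|\le\sup|G/\hat G-1|\cdot\E_n|g_n-g|=o_P(n^{-1/2}).$$

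(b) Put $Z_k(z)=\delta^{-1}(\E_n-\E)[e^{z^TW}I\{T^\tau\in I_k\}]$. By \eqref{dens} and (ii),
$$\E\big[e^{c\|W\|}I\{T\in I_k\}\big]=O(\delta)\quad\text{for every } c .$$
Rosenthal's inequality gives $\E|\partial_z^jZ_k(z)|^{10}=O((n\delta)^{-5})=O(n^{-10/3})$ for each multi-index $j$, uniformly on a ball. The supremum of a function over a ball is bounded by a constant times the sum of the $L_{10}$-norms of its derivatives up to order $m$. Summing over the $K$ cells,
$$\E\max_k\sup_z|\partial_z^jZ_k(z)|^{10}=O(n^{-3})=O(\eps^{10}).$$
In the same way $\delta^{-1}\E_n[e^{c\|W\|}I\{T^\tau\in I_k\}]=O_P(1)$. Hence replacing $\E_n$ by $\hE$ changes $\partial_z^jZ_k$ by $O_P(n^{-1/2})$.

The Lipschitz function $\partial_sM$ differs from its cell averages by $O(\delta)$, which proves the claim for $\partial_s(\hat M-M)$. The same moment bound shows that $(\hat M-M)(z,\tau)$ and its $z$-derivatives are $O_P(n^{-1/2})$. Integration in $s$ finishes the proof.
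\end{proof}

Let $\bar t_k$ be the midpoint of $I_k$, and put
$$\theta_k=\theta(\bar t_k),\qquad\ell_k=\delta^{-1}\int_{I_k}\ell(t)\,dt .$$
The function $\ell$ is Lipschitz, and $t\mapsto\Psi(\alpha_0,\theta(t))$ has a Lipschitz derivative. So \eqref{key} and the midpoint rule give
\begin{equation}\label{mid}
a_k:=\frac{M(\cdot,t_{k-1})-M(\cdot,t_k)}{\delta}=\ell_k\Psi(\alpha_0,\theta_k)+O(\delta^2).
\end{equation}
This is a regression with a common parameter $\alpha_0$ and two incidental parameters $\ell_k,\theta_k$ per cell. Since $\theta(0)=0$, the first cell yields a rough estimate of $\alpha_0$. The shifts are then found by matching means.

\begin{ozn}\label{def1}
The first-stage estimator $\tilde\alpha$, with $\beta$-component $\tilde\beta$, is a measurable minimizer over $\R^p$ of
$$Q_n(\alpha)+n^{-1/4}\|\alpha\|,\qquad Q_n(\alpha)=\|\hat a_1^\circ-\hat\Psi(\alpha,0)^\circ\| .$$
Put $\hat r(s)=\mu_{\tilde\beta}(\hat\Psi(\tilde\alpha,s))$ and $\hat K=\max\{k:\mu_{\tilde\beta}(\hat a_k)\ge\hat r(\tau)\}$. For $k\le\hat K$, let $\tilde\theta_k$ be the smallest minimizer of $|\hat r(s)-\mu_{\tilde\beta}(\hat a_k)|$ over $s\in\{t_0,\dots,t_{K-1}\}$, and let
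$$\tilde\ell_k=\hat a_k(0)\big/\hat\Psi(\tilde\alpha,\tilde\theta_k)(0).$$
\end{ozn}

The criterion is continuous and coercive, so $\tilde\alpha$ exists. Here and in Section 3, an estimator is set to zero if its definition breaks down, for instance through a zero denominator. The proofs show that the probability of this tends to zero.

\begin{thm}\label{first}
Under conditions (i) to (vi), the quantities
$$\|\tilde\alpha-\alpha_0\|,\qquad |t_{\hat K}-\tau_1|,\qquad\max_{k\le\hat K}|\tilde\theta_k-\theta_k|,\qquad\max_{k\le\hat K}|\tilde\ell_k-\ell_k|$$
are $O_P(\eps)$.
\end{thm}
\begin{proof}
1. By Lemma \ref{emp}(b) and \eqref{mid}, $Q_n=Q+O_P(\eps)$ uniformly on bounded sets. Comparing the criterion at $\tilde\alpha$ and at $\alpha_0$, we get
$$Q_n(\tilde\alpha)+n^{-1/4}\|\tilde\alpha\|\le O_P(\eps)+n^{-1/4}\|\alpha_0\| .$$
As $n^{1/4}\eps\to0$, it follows that $\|\tilde\alpha\|\le\|\alpha_0\|+o_P(1)$. Lemma \ref{mono}(b) now gives
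$$(c-n^{-1/4})\|\tilde\alpha-\alpha_0\|\le O_P(\eps).$$

2. Consequently $\hat r=r+O_P(\eps)$ uniformly on $[0,\tau]$, and $\mu_{\tilde\beta}(\hat a_k)=r(\theta_k)+O_P(\eps)$ for $k\le K$. Both $-r'$ and $\theta'$ are bounded away from zero on compact intervals. Thus the inequality defining $\hat K$ holds when $\bar t_k\le\tau_1-O_P(\eps)$ and fails when $\bar t_k\ge\tau_1+O_P(\eps)$. This proves the claim on $t_{\hat K}$.

For $k\le\hat K$, the point $\theta_k$ therefore lies within $O_P(\eps)$ of $\{t_0,\dots,t_{K-1}\}$. So $r(\tilde\theta_k)-r(\theta_k)=O_P(\eps)$, whence $\tilde\theta_k-\theta_k=O_P(\eps)$. The bound for $\tilde\ell_k$ follows from \eqref{mid} at $z=0$.
\end{proof}

\section{Asymptotically normal estimator at the second stage}

We linearize the regression \eqref{mid} at the first-stage estimates. For $k\le\hat K$ define linear maps $\hat A_k:\R^2\to\mathcal H$ and $\hat D_k:\R^p\to\mathcal H$ by
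$$\hat A_k(x,y)^T=x\,\hat\Psi(\tilde\alpha,\tilde\theta_k)+y\,\tilde\ell_k\,\partial_s\hat\Psi(\tilde\alpha,\tilde\theta_k),\qquad\hat D_k=\tilde\ell_k\,\partial_\alpha\hat\Psi(\tilde\alpha,\tilde\theta_k).$$

\begin{ozn}\label{def2}
Let $\hat d\in\R^p$ and $\hat u_1,\dots,\hat u_{\hat K}\in\R^2$ minimize
\begin{equation}\label{ls}
\sum_{k\le\hat K}\big\|\hat a_k-\tilde\ell_k\hat\Psi(\tilde\alpha,\tilde\theta_k)-\hat A_ku_k-\hat D_kd\big\|^2 .
\end{equation}
Put $\hat\alpha=\tilde\alpha+\hat d$ and $(\hat\ell_k,\hat\theta_k)^T=(\tilde\ell_k,\tilde\theta_k)^T+\hat u_k$. Let $\hat\ell=\hat\ell_k$ on $I_k$, let $\hat L(t)=\int_0^t\hat\ell(s)\,ds$, and let $\mathcal N=\{k\le\hat K:0\le\hat\theta_k\le t_{\hat K}\}$. The remaining second-stage estimators are
$$\hat v=\log\frac{\sum_{k\in\mathcal N}\hat L(\hat\theta_k)}{\sum_{k\in\mathcal N}\hat L(\bar t_k)},\qquad\hat\lambda=e^{-\hat v/2}\hat\ell,\qquad\hat\Lambda=e^{-\hat v/2}\hat L,$$
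and, for a function $f$ on $\R$,
$$\hat I(f)=e^{\hat v/2}\,\delta\sum_{k\le\hat K}\hat\ell_kf(\hat\theta_k).$$
\end{ozn}

For $t\in[0,\tau]$, the population versions of $\hat A_k$ and $\hat D_k$ are
$$A(t)(x,y)^T=x\,\Psi(\alpha_0,\theta(t))+y\,\ell(t)\,\partial_s\Psi(\alpha_0,\theta(t)),\qquad D(t)=\ell(t)\,\partial_\alpha\Psi(\alpha_0,\theta(t)).$$
The map $A(t)$ is injective: otherwise $\partial_s\Psi$ would be proportional to $\Psi$ and $r'(\theta(t))$ would vanish, contrary to Lemma \ref{mono}(a). With a star denoting the adjoint, put
$$A^+=(A^*A)^{-1}A^*,\qquad\Pi=\mathrm{Id}-AA^+,\qquad J=\int_0^{\tau_1}D(t)^*\Pi(t)D(t)\,dt .$$
The maps $A$, $A^+$, $D$ and $\Pi$ are Lipschitz in $t$.

For $w\in\R^m$ let $\varphi_w(z)=e^{z^Tw}$ and $\psi_w(z)=\rho_{\alpha_0}(z)e^{(z+\beta_0)^Tw}$. For a bounded piecewise continuous function $\omega:[0,\tau_1]\to\mathcal H$ define
$$g_\omega(w,t)=\langle\omega(t),\varphi_w\rangle I\{t<\tau_1\}-\int_0^{\tau_1}\ell(s)\langle\omega(s),\psi_w\rangle I\{t\ge\theta(s)\}\,ds .$$
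By Lemma \ref{ident}, $\E g_\omega=0$. Let $\omega_1,\dots,\omega_p$ be the columns of $\Pi D$. Denote by $\Sigma$ the covariance matrix of the influence function of $(\hE g_{\omega_1},\dots,\hE g_{\omega_p})^T$, which exists by Lemma \ref{emp}(a).

\begin{thm}\label{main}
Under conditions (i) to (vi), the matrix $J$ is positive definite and
$$\sqrt n\,(\hat\alpha-\alpha_0)\xrightarrow{d}N_p(0,J^{-1}\Sigma J^{-1}).$$
For every $t\in[0,\tau_1)$ and every $f\in C^2(\R)$ with $f(\tau)=0$, the vector
$$\Big(\hat\alpha-\alpha_0,\quad \hat v-v_0,\quad \hat\Lambda(t)-\Lambda_0(t),\quad \hat I(f)-\int_0^\tau f(s)\lambda_0(s)\,ds\Big)$$
is asymptotically linear. In particular, multiplied by $\sqrt n$ it has a centered normal limit. Finally, $\sup_{t<t_{\hat K}}|\hat\lambda(t)-\lambda_0(t)|=O_P(n^{-3/10})$.
\end{thm}

\begin{proof}
1. \emph{The matrix $J$ is positive definite.} Suppose that $\dot\alpha^TJ\dot\alpha=0$, and write $\nu=\nu(\dot\alpha)$. By continuity, $D(t)\dot\alpha$ lies in the range of $A(t)$ for each $t\in(0,\tau_1]$. Put $h=\log\Lambda_0(\theta(t))$, which runs over $(-\infty,\log\Lambda_0(\tau)]$, and
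$$\pi_h(x)=e^{\beta_0^Tx}\phi\big(e^{h+\beta_0^Tx}\big).$$
Differentiating \eqref{psi}, we find numbers $c_0(h)$, $c_1(h)$ such that
\begin{equation}\label{deg}
\int e^{z^Tx}\big\{z^T\nu+\dot\beta^Tx-c_0(h)-c_1(h)\kappa(h+\beta_0^Tx)\big\}\,\pi_h(x)\,F(dx)=0
\end{equation}
for $z\in B$. By analyticity this holds for all $z\in\mathbb C^m$.

First let $v_0=0$, so that $\kappa(u)=e^u$. In case (A), $\nu=0$ by definition. In case (B), $\xi$ is bounded, so \eqref{deg} makes $z^T\nu$ bounded on $\R^m$, and again $\nu=0$. Then the expression in braces vanishes $F$-almost everywhere, and (vi) gives $\dot\beta=0$. Hence $\dot\alpha=0$.

Now let $v_0>0$, and write $\partial_\nu=\nu^T\nabla$. By uniqueness of Fourier transforms, \eqref{deg} says that
$$\partial_\nu(\pi_hF)=\big\{\dot\beta^Tx-c_0(h)-c_1(h)\kappa(h+\beta_0^Tx)\big\}\,\pi_hF$$
in the sense of distributions. The function $\pi_h$ is smooth and positive, with $\partial_\nu\log\pi_h=\nu^T\beta_0\{1-\kappa(h+\beta_0^Tx)\}$. The Leibniz rule therefore gives, with new constants,
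\begin{equation}\label{free}
\partial_\nu F=\{\dot\beta^Tx-\chi_h(x)\}F,\qquad\chi_h(x)=\bar c_0(h)+\bar c_1(h)\kappa(h+\beta_0^Tx).
\end{equation}
The left side does not involve $h$. Hence the restriction of the continuous function $\chi_h$ to the support of $F$ does not depend on $h$.

Suppose that this restriction is not constant. Then $\bar c_1(h)\ne0$ for every $h$. By (iv), $\beta_0^Tx$ takes three values $y_1<y_2<y_3$ on the support, and the ratio
$$\frac{\kappa(h+y_3)-\kappa(h+y_2)}{\kappa(h+y_2)-\kappa(h+y_1)}$$
does not depend on $h$. On the other hand, Taylor's formula for $\phi$ at zero gives
$$\kappa(u)=k_1e^u-k_2e^{2u}+O(e^{3u}),\quad u\to-\infty,$$
with $k_1=\E e^{\beta_0^TV}$ and $k_2=\mathsf{Var}\,e^{\beta_0^TV}>0$. So, as $h\to-\infty$, the ratio equals
$$\frac{e^{y_3}-e^{y_2}}{e^{y_2}-e^{y_1}}\Big(1-\frac{k_2}{k_1}(e^{y_3}-e^{y_1})e^h+O(e^{2h})\Big),$$
which is not constant. This contradiction shows that $\chi_h$ equals a constant $c$ on the support.

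Taking Laplace transforms in \eqref{free}, we get $-z^T\nu=\dot\beta^T\nabla\Gamma(z)-c$. Differentiation in $z$ and \eqref{impl} give $\dot\alpha=0$.

\medskip
2. \emph{Expansion of the least squares solution.} A few $\theta_k$ with $k\le\hat K$ may exceed $\tau$. For the proof only, put $\hat M(z,s)=M(z,s)+(\hat M-M)(z,\tau)$ for $s>\tau$. This leaves the estimators unchanged, and Lemma \ref{emp}(b) now holds on $[0,\theta(\tau)]$. Define
$$\eta_k=\hat a_k-\ell_k\hat\Psi(\alpha_0,\theta_k),\quad k\le K.$$
By \eqref{mid} and Lemma \ref{emp}(b), $\|\eta_k\|=O_P(\eps)$.

Consider the map $(l,s,\alpha)\mapsto l\hat\Psi(\alpha,s)$ on the segment from $(\tilde\ell_k,\tilde\theta_k,\tilde\alpha)$ to $(\ell_k,\theta_k,\alpha_0)$. By Theorem \ref{first} the segment has length $O_P(\eps)$. The gradient of the map is within $O_P(\eps)$ of the gradient of $l\Psi(\alpha,s)$, which is Lipschitz. Hence the gradient varies by $O_P(\eps)$ along the segment, and
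\begin{equation}\label{close}
\hat A_k=A(\bar t_k)+O_P(\eps),\qquad\hat D_k=D(\bar t_k)+O_P(\eps).
\end{equation}
Integrating along the segment, we obtain for $k\le\hat K$
\begin{equation}\label{lin}
\hat a_k-\tilde\ell_k\hat\Psi(\tilde\alpha,\tilde\theta_k)=\hat A_k\binom{\ell_k-\tilde\ell_k}{\theta_k-\tilde\theta_k}+\hat D_k(\alpha_0-\tilde\alpha)+\eta_k+O_P(\eps^2).
\end{equation}

We shall repeatedly use the following observation.
\begin{enumerate}
\item[($*$)] Consider $\delta$ times a weighted sum of at most $K$ terms, where the terms are $O_P(\eps)$ and the weights are bounded. It changes by $O_P(\eps^2)=o_P(n^{-1/2})$ if the weights are changed by $O_P(\eps)$, or if $O_P(\eps/\delta)$ such terms are added or removed.
\end{enumerate}
Let $\hat\Pi_k=\mathrm{Id}-\hat A_k\hat A_k^+$. By \eqref{close} and Theorem \ref{first},
$$\hat J:=\delta\sum_{k\le\hat K}\hat D_k^*\hat\Pi_k\hat D_k=J+O_P(\eps).$$
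By part 1, the minimizer of \eqref{ls} is thus unique with probability tending to one. Eliminating the $u_k$ from \eqref{ls} and using \eqref{lin}, we get
$$\hat\alpha-\alpha_0=\hat J^{-1}\delta\sum_{k\le\hat K}\hat D_k^*\hat\Pi_k\eta_k+O_P(\eps^2).$$
In particular $\hat\alpha-\alpha_0=O_P(\eps)$, and by ($*$),
\begin{equation}\label{alpha}
\hat\alpha-\alpha_0=J^{-1}\delta\sum_{\bar t_k\le\tau_1}D(\bar t_k)^*\Pi(\bar t_k)\eta_k+O_P(\eps^2).
\end{equation}
For all $k\le K$ put
$$(x_k,y_k)^T=A(\bar t_k)^+\{\eta_k-D(\bar t_k)(\hat\alpha-\alpha_0)\}=O_P(\eps).$$
The normal equations for $u_k$, together with \eqref{close} and \eqref{lin}, give
\begin{equation}\label{cells}
\hat\ell_k-\ell_k=x_k+O_P(\eps^2),\qquad\hat\theta_k-\theta_k=y_k+O_P(\eps^2),\qquad k\le\hat K .
\end{equation}

\medskip
3. \emph{Averages over the cells.} We claim that for every bounded piecewise continuous $\omega:[0,\tau_1]\to\mathcal H$,
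\begin{equation}\label{avg}
\delta\sum_{\bar t_k\le\tau_1}\langle\omega(\bar t_k),\eta_k\rangle=\hE g_\omega+o_P(n^{-1/2}).
\end{equation}
In this sum $\theta_k\le\tau$, so the left side equals $\hE g_n$ with the nonrandom function
$$g_n(w,t)=\sum_{\bar t_k\le\tau_1}\Big\{\langle\omega(\bar t_k),\varphi_w\rangle I\{t\in I_k\}-\delta\,\ell_k\langle\omega(\bar t_k),\psi_w\rangle\,\iota_k(t)\Big\}.$$
Here $\iota_k(t)$ is the value at $\theta_k$ of the linear interpolant of the points $(t_j,I\{t\ge t_j\})$.

The error of linear interpolation of $M$ is $O(\delta^2)$. Together with \eqref{mid}, this gives $\E g_n=O(\delta^2)=o(n^{-1/2})$. Next, $g_n(w,t)\to g_\omega(w,t)$ for all $w$ and $t$, except for finitely many $t<\tau$, which carry no probability. Also $|g_n|\le ce^{c\|w\|}$ for some $c$. Thus $\E(g_n-g_\omega)^2\to0$, and Lemma \ref{emp}(a) proves \eqref{avg}.

By \eqref{alpha} and \eqref{avg},
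$$\hat\alpha-\alpha_0=J^{-1}(\hE g_{\omega_1},\dots,\hE g_{\omega_p})^T+o_P(n^{-1/2}),$$
which proves the assertions on $\hat\alpha$. It also follows from \eqref{avg} that
$$\mathcal S(b_1,b_2):=\delta\sum_{\bar t_k\le\tau_1}\{b_1(\bar t_k)x_k+b_2(\bar t_k)y_k\}$$
is asymptotically linear for all bounded piecewise continuous real functions $b_1,b_2$.

\medskip
4. \emph{The Berkson variance.} Let $L=e^{v_0/2}\Lambda_0$, so that $L\circ\theta=qL$. By \eqref{cells}, $\hat\ell-\ell=O_P(\eps)$ uniformly on $[0,t_{\hat K})$, and uniformly in $t\in[0,t_{\hat K}]$
\begin{equation}\label{cum}
\hat L(t)-L(t)=\delta\sum_{\bar t_k\le t}x_k+O_P(\eps^2).
\end{equation}
For $j\in\mathcal N$ we have $L(\hat\theta_j)=qL(\bar t_j)+\ell(\theta_j)y_j+O_P(\eps^2)$. Hence, by \eqref{cum} and ($*$),
$$\hat L(\hat\theta_j)-q\hat L(\bar t_j)=\delta\sum_{\bar t_k\le\theta_j}x_k-q\,\delta\sum_{k\le j}x_k+\ell(\theta_j)y_j+O_P(\eps^2).$$
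Put $\tau_2=\theta^{-1}(\tau_1)>0$. The set $\mathcal N$ differs from $\{j:\bar t_j\le\tau_2\}$ in $O_P(\eps/\delta)$ indices. Sum over $j$, change the order of summation and apply ($*$). The result is
$$\delta\sum_{j\in\mathcal N}\{\hat L(\hat\theta_j)-q\hat L(\bar t_j)\}=\mathcal S(b_1,b_2)+O_P(\eps^2),$$
where
$$b_1(t)=\tau_2-\theta^{-1}(t)-q(\tau_2-t)_+,\qquad b_2(t)=\ell(\theta(t))I\{t\le\tau_2\}.$$
The left side equals $(e^{\hat v}-q)\,\delta\sum_{j\in\mathcal N}\hat L(\bar t_j)$, and $\delta\sum_{j\in\mathcal N}\hat L(\bar t_j)$ tends in probability to $\int_0^{\tau_2}L(t)\,dt>0$. So $e^{\hat v}-q$ is asymptotically linear, and so is $\hat v-v_0$.

\medskip
5. \emph{The baseline hazard.} The assertions on $\hat\lambda$ and $\hat\Lambda(t)$ follow from part 4, relation \eqref{cum} and the delta method. For $\hat I(f)$, Taylor's formula, \eqref{cells}, ($*$) and the midpoint rule give
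$$\delta\sum_{k\le\hat K}\hat\ell_kf(\hat\theta_k)=\int_0^{t_{\hat K}}\ell(t)f(\theta(t))\,dt+\mathcal S\big(f\circ\theta,\ \ell\cdot(f'\circ\theta)\big)+O_P(\eps^2).$$
Since $f(\theta(\tau_1))=0$, replacing $t_{\hat K}$ by $\tau_1$ changes the integral by $O_P(\eps^2)$. Finally, the substitution $s=\theta(t)$ shows that
$$e^{v_0/2}\int_0^{\tau_1}\ell(t)f(\theta(t))\,dt=\int_0^\tau\lambda_0(s)f(s)\,ds .$$
One more application of the delta method completes the proof.
\end{proof}

\begin{cor}
Let $m=1$, $U\sim N(0,\sigma_U^2)$ and $V\sim N(0,\sigma_V^2)$, with both variances unknown. Under conditions (i) to (vi) in case (B),
$$\sqrt n\,\Big(\hat\beta-\beta_0,\ \ \hat\gamma/\hat\beta-\sigma_U^2,\ \ \hat v/\hat\beta^2-\sigma_V^2\Big)$$
converges in distribution to a centered normal vector.
\end{cor}

This follows from Theorem \ref{main} by the delta method, since $\beta_0\neq0$.

\begin{rem}
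Some restriction on $\xi$ is necessary in case (B). Let $\xi\sim N(0,\sigma_\xi^2)$, $\sigma_U^2>0$ and $k=\sigma_\xi^2/(\sigma_\xi^2+\sigma_U^2)$. Given $W$, the covariate $X$ is $N(kW,\sigma_V^2+k\sigma_U^2)$. The data then have the same law as in a pure Berkson model with latent variable $W$ and regression parameter $k\beta_0\ne\beta_0$.
\end{rem}

\begin{rem}
The function $\Lambda_0$ can be estimated uniformly on the whole of $[0,\tau]$. Given $t$, take $k\le\hat K$ with $\hat\theta_k$ nearest to $t$. Then $\theta_k=t+O_P(\eps)$, and therefore $e^{\hat v}\hat\Lambda(\bar t_k)=\Lambda_0(t)+O_P(n^{-3/10})$ uniformly in $t$.
\end{rem}

\section{Conclusion}

In the Cox model a normal Berkson error acts as a shift of the risk set in time, and the shifted relation can be corrected exactly for a classical error. This gives $\sqrt n$-consistent, asymptotically normal estimators of $\beta_0$, of $v_0$ and of integral functionals of $\lambda_0$ in the mixed error model. They require no model for the latent variable, no compact parameter set and no auxiliary data. After a $p$-dimensional minimization, their computation is a linear least squares problem.

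The proofs use the normality of $V$ and the independence of the censoring. We make no claim of semiparametric efficiency, and we have not studied finite-sample behavior. It remains open which other Berkson laws permit the parametric rate, and whether this rate is attainable for $\Lambda_0(t)$ at a single point $t\in[\tau_1,\tau]$ when $v_0>0$.

\end{document}
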